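# Approximation thresholds for robust SSD portfolio efficiency tests

Claude

*Autonomous unpublished manuscript*

**Abstract** A portfolio is ε-SSD efficient if it is efficient with respect to second-order stochastic dominance for every change of the scenario probabilities by at most ε. We study how accurately this property can be tested in polynomial time for long-only portfolios of $N$ assets and $S$ scenarios. The exact test is strongly coNP-hard. An approximate test with factor $K$ certifies either ε-SSD efficiency or $K\epsilon$-SSD inefficiency, provided that $K\epsilon$ is below the smallest probability. We construct such tests from linear programs, with $K=O(\sqrt{NS})$ for equiprobable scenarios and $K=O(NS\log 2S)$ in general. Unless P = NP, neither exponent of $S$ can be lowered, even at the cost of an arbitrary polynomial factor in $N$. In the same sense, the optimal exponent is $(1+\theta)/2$ when the ratios of the probabilities are at most $S^\theta$, for rational $\theta\in[0,1]$. Without the restriction on $K\epsilon$, even exponential factors are NP-hard to achieve.

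**Keywords** Second-order stochastic dominance · Robust portfolio efficiency test · Nonequiprobable scenarios · Approximation algorithms · Hardness of approximation

## 1 Introduction

Consider a portfolio efficiency problem with rational data $(R,p,\tau,\epsilon)$, where

- $R$ is the $S\times N$ matrix of returns of $N$ assets in $S$ scenarios,
- $p$ is a vector of positive scenario probabilities, with extreme entries $p_{\min}$ and $p_{\max}$,
- $\tau\in\Lambda=\{\lambda\in\mathbb R^N \mid \lambda\ge0,\ \mathbf 1'\lambda=1\}$ is the tested portfolio,
- $\epsilon>0$ bounds the error in each probability.

Dupačová and Kopa (2012, Definition 3) call $\tau$ *ε-SSD inefficient* if some $\lambda\in\Lambda$ strictly dominates it by second-order stochastic dominance (SSD) under some probability vector $\bar p$ with $\max_s|\bar p_s-p_s|\le\epsilon$. Otherwise $\tau$ is *ε-SSD efficient*. They characterize this property by a nonconvex program, and they emphasize that the scenarios need not be equiprobable. We ask how much of their test can be carried out in polynomial time, and whether unequal probabilities make it harder.

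For a known $p$, unequal probabilities cause no difficulty. Linear programming tests go back to Post (2003) and Kuosmanen (2004), and the test of Kopa and Post (2015) covers general probabilities. Kopa (2010) studied perturbations of the returns. Kopa (2012) reformulated the robust test for numerical use, and Dupačová and Kopa (2014) continued the robustness analysis. Dentcheva and Ruszczyński (2010) and Liesiö et al. (2020) require one decision to dominate a benchmark for *all* distributions in a given set. Here dominance for *some* distribution is enough, and this destroys convexity. We know of no earlier hardness result or approximation guarantee for ε-SSD efficiency.

**Definition 1** Let $K\ge1$ be a function of the data. A *$K$-test* is an algorithm which, for all data with $K\epsilon<p_{\min}$, returns a true statement out of the following two: "$\tau$ is ε-SSD efficient" and "$\tau$ is $K\epsilon$-SSD inefficient".

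At least one of the statements is always true. The condition $K\epsilon<p_{\min}$ means that the perturbations keep all scenarios possible.

Put $\kappa=p_{\max}/p_{\min}$. Let $b\geq1$ be the least integer such that all data can be written over one common denominator, with this denominator and all numerators at most $2^b$ in absolute value. Our main results are summarized below, where $c\ge0$ and $0<\delta\le1/2$ are arbitrary constants.

| Probabilities | Factor achieved in polynomial time | Factor impossible unless P = NP |
|---|---|---|
| equal | $O(\sqrt{NS})$ | $N^cS^{1/2-\delta}$ |
| $\kappa\le S^\theta$, rational $\theta\in[0,1]$ | $O(NS^{(1+\theta)/2}\log 2S)$ | $N^cS^{(1+\theta)/2-\delta}$ |
| arbitrary | $O(NS\log 2S)$ | $N^cS^{1-\delta}$ |
| equal, in terms of precision | $O(N^2b)$ | $N^cb^{1-\delta}$ |

Thus, up to polynomial factors in $N$ and logarithms, admitting unequal probabilities squares the unavoidable loss of accuracy.

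The closest results of this kind concern interval matrices. Describing entrywise perturbations by absolute values is an idea of Oettli and Prager (1964). Poljak and Rohn (1993) proved that robust nonsingularity is NP-hard to check. Rump (1999) approximated the componentwise distance to singularity within a factor linear in the order of the matrix. Zhang (2026) applied the plank theorem of Ball (1991) to that distance. Planks, i.e. slabs between parallel hyperplanes, also underlie both of our bounds. Our algorithm uses only the classical idea of bounding the measure of a plank, cf. Gardner (1988). The results for matrices do not cover our problem, which has one-sided constraints on cumulated sums and a normalization of the probabilities.

The tests are constructed in Sect. 2 and the lower bounds are proved in Sect. 3. The following example shows the source of the difficulty.

*Example 1* Take four equiprobable scenarios, $\tau=(1,0,0)'$, $\epsilon=0.05$ and
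$$R=\begin{pmatrix}0&1&1\\4&5&3\\8&7&9\\12&10&10\end{pmatrix}.$$
The first asset has the largest mean, so $\tau$ is SSD efficient. It is dominated by the second asset under $\bar p=(0.3,0.3,0.2,0.2)$ and by the third under $\bar p=(0.3,0.2,0.3,0.2)$. The equal mixture of these two assets has a smaller mean than $\tau$ for every admissible $\bar p$. A successful perturbation must follow the signs of the return differences, and mixing may cancel these differences.

## 2 Approximate tests

### 2.1 Dominating directions

Put $x=R\tau$ and number the scenarios so that $x_1\le\dots\le x_S$. Write $[u]=\{1,\dots,u\}$. A *tie class* is a maximal set $\{u+1,\dots,v\}$ on which $x$ is constant. A set $A\subset[S]$ is a *lower set* if $j\in A$ and $x_i<x_j$ imply $i\in A$. Every $[u]$ is a lower set. Every lower set is the union of some $[u]$ and a subset of a tie class $\{u+1,\dots,v\}$.

Let $D=R-x\mathbf 1'$. The cone
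$$\mathcal D=\{Dz\mid z\ge0\}$$
consists of the nonnegative multiples of the vectors $R\lambda-R\tau$, $\lambda\in\Lambda$. Its dimension is at most $\nu=\min\{N,S\}$.

The first lemma is a form of the familiar first-order condition behind the linear programming tests. We include a proof to cover ties.

**Lemma 1** *If $\tau$ is SSD inefficient under a probability vector $\bar p$, then there is a nonzero $d\in\mathcal D$ such that*
$$\sum_{s\in A}\bar p_sd_s\ge0\quad\text{for all lower sets }A.\tag{1}$$
*The converse holds if all $\bar p_s$ are positive.*

*Proof* For a vector of returns $y$, put
$$\Psi_y(\alpha)=\min\{z'y\mid 0\le z\le\bar p,\ \mathbf 1'z=\alpha\},\qquad 0\le\alpha\le1.$$
This is the integrated quantile function. Hence $y$ strictly dominates $x$ if and only if $\Psi_y\ge\Psi_x$ and $\Psi_y\ne\Psi_x$; see Ogryczak and Ruszczyński (2002).

Let $y=R\lambda$ dominate $x$. For a lower set $A$ of probability $\alpha$,
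$$\sum_{s\in A}\bar p_sx_s=\Psi_x(\alpha)\le\Psi_y(\alpha)\le\sum_{s\in A}\bar p_sy_s,$$
so $d=y-x$ satisfies (1).

Conversely, let $\bar p>0$ and let $d\ne0$ satisfy (1). For small $\eta>0$, the vector $y=x+\eta d$ is the return of a portfolio, and $x_i<x_j$ implies $y_i<y_j$. Sorting the scenarios by $y$ therefore also sorts them by $x$, and the initial segments $A$ of this order are lower sets. The function $\Psi_y-\Psi_x$ interpolates linearly the values $\eta\sum_{s\in A}\bar p_sd_s$. These are nonnegative and not all zero. □

In particular, if $\tau$ is ε-SSD inefficient, some nonzero $d\in\mathcal D$ satisfies
$$\sum_{s\in A}\bigl(p_sd_s+\epsilon|d_s|\bigr)\ge0\quad\text{for all lower sets }A.\tag{2}$$

Throughout Sect. 2 we assume $\epsilon<p_{\min}$ and put $B=11\nu b$.

**Lemma 2** *If $\tau$ is ε-SSD inefficient, there are $a\in[S]$ and a solution $d^*\in\mathcal D$ of (2) such that*
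$$d^*_s=0\ \ (s<a),\qquad d^*_a=1,\qquad \|d^*\|_1\le2^B.\tag{3}$$

*Proof* Take a nonzero solution $d\in\mathcal D$ of (2), and let $d_a$ be its first nonzero entry. Condition (2) for $A=[a]$ gives $d_a>0$, so we may assume $d_a=1$.

Let $W\le2^b$ be the common denominator of the data. The matrix $W^2D$ has integer entries of absolute value at most $2^{2b+1}$. By Carathéodory's theorem, $d=Ez$ with $z\ge0$, where $E$ consists of at most $\nu$ columns of $W^2D$. Hence the system
$$z\ge0,\qquad (Ez)_s=0\ \ (s<a),\qquad (Ez)_a=1,$$
$$\sum_{s\in A}W(p_s+\epsilon\operatorname{sign}d_s)(Ez)_s\ge0\quad\text{for all lower sets }A$$
is feasible. Since $S\epsilon<1$, its coefficients are integers of absolute value at most $2^{3b+2}$. By Cramer's rule it has a vertex $z^*$ with entries at most $\nu!\,2^{(3b+2)\nu}$.

The vector $d^*=Ez^*$ satisfies (2). As $\nu\le S\le W\le2^b$, we obtain
$$\|d^*\|_1\le S\nu\,2^{2b+1}\,\nu!\,2^{(3b+2)\nu}\le2^{11\nu b}.\qquad\square$$

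### 2.2 A linear relaxation

Write
$$Y_u(d)=\sum_{s\le u}p_sd_s,\qquad V_u(d)=\sum_{s\le u}|d_s|,\qquad d_s^-=\max\{-d_s,0\},$$
with $Y_0=V_0=0$. For a tie class $\{u+1,\dots,v\}$, apply (2) to the union of $[u]$ and those members of the class for which $d_s<0$. This gives
$$\sum_{s=u+1}^{v}(p_s-\epsilon)d_s^-\le Y_u(d)+\epsilon V_u(d).\tag{4}$$
Only the term $V_u(d)$ makes this constraint nonconvex. We shall estimate it by constants at regularly spaced scenarios and by affine functions in between.

Fix an integer $L\ge1$ with $4(L-1)\epsilon\le p_{\min}$, and fix $a\in[S]$. The numbers $a,a+L,a+2L,\dots$ not exceeding $S$ are called *checkpoints*. To each checkpoint $c$ we assign a level $t_c>0$. Put $U_u=0$ for $u<a$. For $u\ge a$, let $c$ be the last checkpoint with $c\le u$, and put
$$U_u(d)=2t_c+\frac{2}{p_{\min}}\sum_{s=c+1}^{u}\bigl(Y_s(d)+Y_{s-1}(d)\bigr).\tag{5}$$
Let $\mathcal P_a(t)$ be the polytope of all $d\in\mathcal D$ which satisfy the normalization (3) and
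$$\sum_{s=u+1}^{v}(p_s-\epsilon)d_s^-\le Y_u(d)+\epsilon U_u(d)\quad\text{for all tie classes }\{u+1,\dots,v\}.\tag{6}$$

**Lemma 3** *Let $d^*\in\mathcal D$ satisfy (2) and (3). If $t_c\ge V_c(d^*)$ for all checkpoints $c$, then $d^*\in\mathcal P_a(t)$.*

*Proof* By (4), it suffices to show that $V_u\le U_u$ at $d^*$. For $u<a$ both sides vanish.

Let $u\ge a$ and let $c$ be as in (5). Condition (2) gives $Y_s\ge-\epsilon V_u$ for all $s\le u$. Therefore
$$p_{\min}|d^*_s|\le|Y_s-Y_{s-1}|\le Y_s+Y_{s-1}+2\epsilon V_u,\qquad c<s\le u.$$
There are at most $L-1$ such indices, and $2(L-1)\epsilon\le p_{\min}/2$. Summation yields
$$V_u-V_c\le\frac1{p_{\min}}\sum_{s=c+1}^u(Y_s+Y_{s-1})+\frac12V_u .$$
Together with $V_c\le t_c$, this gives $V_u\le U_u$. □

The levels are found by lowering them for as long as this is safe.

**Test $T_L$** For $a=1,\dots,S$, perform the following steps.

1. Set $t_c=2^B$ for all checkpoints $c$.
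2. If $\mathcal P_a(t)$ is empty, pass to the next $a$. Otherwise compute $w_s=\max\{|d_s|\mid d\in\mathcal P_a(t)\}$ for all $s$.
3. If $t_c>2\sum_{s\le c}w_s$ for some checkpoint $c$, halve this $t_c$ and return to Step 2. Otherwise stop and report "inefficient".

If all values of $a$ are exhausted, report "efficient".

### 2.3 Accuracy of the test

The maxima $w_s$ may be attained at different points, and Example 1 shows that averaging these points can cause cancellation. The next lemma provides one point at which the losses can be compensated by moderate multipliers.

**Lemma 4** *Let $\mathcal P\subset\mathbb R^S$ be a nonempty polytope of dimension at most $\nu$, and put $w_s=\max_{d\in\mathcal P}|d_s|$. Given at most $k$ subsets $I$ of $[S]$, where $k\ge1$, there are $d\in\mathcal P$ and $z\in\mathbb R^S$ such that*
$$0\le z_s\le32\nu k\ \ (s\in[S]),\qquad \sum_sz_s\le8\nu S(1+\ln8k),$$
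$$\sum_{s\in I}z_s|d_s|\ge\frac12\sum_{s\in I}w_s\quad\text{for each of the given sets }I.$$

*Proof* Draw $d$ uniformly from $\mathcal P$, with respect to the volume in its affine hull. We first show that, whenever $w_s>0$,
$$\Pr\{|d_s|\le w_s/r\}\le4\nu/r\qquad(r>0).\tag{7}$$
We may assume $r>4$. If the range of $d_s$ on $\mathcal P$ has length less than $w_s/2$, then $|d_s|>w_s/2$ everywhere and the probability is zero.

Otherwise consider any section $\{d_s=\text{const}\}$ of $\mathcal P$. The polytope contains the two pyramids over this section with apexes at a minimizer and at a maximizer of $d_s$. By the formula for the volume of a pyramid, the density of $d_s$ is at most $\dim\mathcal P$ divided by the length of the range. It is thus at most $2\nu/w_s$, and (7) follows.

Call $s$ *lost* if $|d_s|<w_s/(32\nu k)$. Put $z_s=0$ if $s$ is lost or $w_s=0$, and $z_s=w_s/|d_s|$ otherwise. By (7), an index is lost with probability at most $1/(8k)$. By Markov's inequality, the lost indices carry more than half of $\sum_{s\in I}w_s$ with probability at most $1/(4k)$. So the inequalities for all the sets $I$ hold with probability at least $3/4$.

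Moreover,
$$\mathbb E z_s\le\int_0^{32\nu k}\min\{1,4\nu/r\}\,dr=4\nu(1+\ln8k).$$
The bound on $\sum_sz_s$ therefore holds with probability at least $1/2$. Some outcome meets all the requirements. □

**Theorem 1** *Let $L\in[S]$, $k=\min\{\lceil S/L\rceil,B\}$ and $\mu=Sp_{\max}$. Then $T_L$ is a deterministic polynomial-time $K_L$-test, where*
$$K_L=512\bigl(\nu k+\kappa(L-1)+\mu\nu(1+\ln k)\bigr).\tag{8}$$

*Proof* Assume $K_L\epsilon<p_{\min}$. This implies $4(L-1)\epsilon\le p_{\min}$, so the test is well defined.

*Running time.* Since $w_a=1$, a level is halved only when it exceeds 2. The levels thus stay in $\{2,4,\dots,2^B\}$, and there are at most $SB$ halvings for each $a$. As $p_s-\epsilon>0$, the set $\mathcal P_a(t)$ has a linear description of polynomial size with auxiliary variables. Step 2 therefore amounts to $2S$ linear programs, and $B$ is polynomial in the input length.

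*The report "efficient".* Suppose that $\tau$ is ε-SSD inefficient, and take $a$ and $d^*$ from Lemma 2. For this $a$, the inequalities $t_c\ge V_c(d^*)$ hold after Step 1. While they hold, Lemma 3 gives $d^*\in\mathcal P_a(t)$, and hence $w_s\ge|d^*_s|$. A halved level still exceeds $\sum_{s\le c}w_s\ge V_c(d^*)$, so the inequalities persist. The polytope never becomes empty, and the test cannot report "efficient".

*The report "inefficient".* At termination, $t_c\le2\sum_{s\le c}w_s$ for every checkpoint $c$. The levels take at most $k$ distinct values. For each value choose the first checkpoint $c$ having it, and apply Lemma 4 to $\mathcal P_a(t)$ and the chosen sets $[c]$. We obtain $d\in\mathcal P_a(t)$ and $z$ with
$$t_c\le4\sum_{s\le c}z_s|d_s|.\tag{9}$$
The right-hand side is nondecreasing in $c$, so (9) holds at all checkpoints. Define
$$\pi_s=\epsilon\Bigl(1+8z_s+4(L-1)\frac{p_s}{p_{\min}}\Bigr),\qquad \tilde p_s=p_s+\pi_s\operatorname{sign}d_s .$$
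The sum in (5) has at most $L-1$ terms, each at most $2\sum_{s\le u}p_s|d_s|$. With (9), this gives
$$\epsilon U_u(d)\le\sum_{s\le u}\pi_s|d_s|\quad\text{for all }u.$$
Since $\pi_s\ge\epsilon$, we also have $\tilde p_sd_s\ge-(p_s-\epsilon)d_s^-$. Let $A$ be the union of $[u]$ and a subset of a tie class $\{u+1,\dots,v\}$. By (6),
$$\sum_{s\in A}\tilde p_sd_s\ge Y_u(d)+\epsilon U_u(d)-\sum_{s=u+1}^v(p_s-\epsilon)d_s^-\ge0.\tag{10}$$

It remains to normalize $\tilde p$. Lemma 4 yields $\max_s\pi_s\le\epsilon K'$ and $p_{\max}\sum_s\pi_s\le\epsilon K''$, where
$$K'=1+256\nu k+4\kappa(L-1),\qquad K''=\mu+64\mu\nu(1+\ln8k)+4\kappa(L-1).$$
Using $\mu\ge1$, we have $2(K'+K'')\le K_L$. Hence $\tilde p>0$, and $\Delta=\sum_s\tilde p_s-1$ satisfies $|\Delta|\le\epsilon K''/p_{\max}<1/2$. For the probability vector $\bar p=\tilde p/(1+\Delta)$ we get
$$|\bar p_s-p_s|=\frac{|\tilde p_s-p_s-\Delta p_s|}{1+\Delta}\le2\epsilon(K'+K'')\le K_L\epsilon .$$
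As $d_a=1$, (10) and Lemma 1 show that $\tau$ is SSD inefficient under $\bar p$. □

**Corollary 1** *There are deterministic polynomial-time $K$-tests with*

(i) *$K=O(\sqrt{NS})$ for equiprobable scenarios,*

(ii) *$K=O\bigl(N\min\{S,\sqrt{\kappa S}\}\log2S\bigr)$ for arbitrary probabilities,*

(iii) *$K=O(N^2b)$ for equiprobable scenarios.*

*Proof* For equiprobable scenarios $\kappa=\mu=1$, so $K_L=O(\nu k+L)$. The choice $L=\lceil\sqrt{\nu S}\rceil$ gives $k\le2\sqrt{S/\nu}$ and proves (i). The choice $L=1$ with $k\le B$ proves (iii).

In general $\mu\le\min\{\kappa,S\}$. If $\kappa>S$, take $L=1$. If $\kappa\le S$, take $L=\lceil\sqrt{S/\kappa}\rceil$. Then $k$, $\kappa(L-1)$ and $\mu$ are all at most $2\sqrt{\kappa S}$, which proves (ii). □

#### 2.3.1 Comment

The two exponents come from the first two terms of (8). Each checkpoint adds to the cost of avoiding cancellation. Each scenario skipped between two checkpoints costs a further $\kappa$. For equal probabilities the costs balance at about $\sqrt S$ checkpoints, whereas for $\kappa\ge S$ skipping saves nothing.

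The tests also estimate the stability radius $\rho=\inf\{\epsilon\mid\tau\text{ is ε-SSD inefficient}\}$. With an integer factor $K$ from (i) or (ii), run the test for $\epsilon=2^{-j}p_{\min}/K$, $j=1,2,\dots$ If $\rho>0$, it eventually reports "efficient". At the first such report, $\epsilon\le\min\{\rho,p_{\min}\}\le2K\epsilon$.

## 3 Lower bounds

All reductions start from a 3-SAT formula $\Phi$ with $n\ge2$ variables and $m$ distinct clauses, each containing three distinct literals. Thus $m\le8n^3$. Let
$$\Sigma=\Bigl\{\lambda\in\mathbb R_+^{2n}\Bigm|\sum_\ell\lambda_\ell=n\Bigr\},$$
where $\ell$ runs over the literals. A truth assignment is represented by the indicator of its true literals, which lies in $\Sigma$. For a literal $\ell$ and a clause $C$, put
$$f_\ell(\lambda)=\lambda_\ell-\lambda_{\neg\ell},\qquad f_C(\lambda)=\sum_{\ell\in C}\lambda_\ell .$$
These functions are bounded by $n$ in absolute value. At a satisfying assignment, $|f_v|=1$ for all variables $v$ and $f_C\ge1$ for all clauses $C$.

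Conversely, any $\lambda\in\Sigma$ defines an assignment in which the literal of smaller weight is false, ties being broken arbitrarily. The false literals have total weight $(n-\sum_v|f_v|)/2$. If $\Phi$ is unsatisfiable, then for each $\lambda\in\Sigma$ some clause $C$ therefore satisfies
$$f_\ell(\lambda)\le0\ \ (\ell\in C),\qquad f_C(\lambda)\le\frac12\Bigl(n-\sum_v|f_v(\lambda)|\Bigr).\tag{11}$$

We specify a market by a list of affine functions $d_1,\dots,d_S$ on $\Sigma$. It has $N=2n+1$ assets. The tested portfolio $\tau$ is a reference asset with return $s$ in scenario $s$. The asset of literal $\ell$ has return $s+d_s(ne_\ell)$, where $e_\ell$ is the unit vector. Then $\mathcal D$ consists of the nonnegative multiples of the vectors $d(\lambda)$, $\lambda\in\Sigma$. There are no ties, so the lower sets are the sets $[u]$.

### 3.1 The exact test

**Theorem 2** *Deciding ε-SSD efficiency is strongly coNP-hard, even for equiprobable scenarios and $\epsilon<1/S$.*

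*Proof* Put $S=2m+2n+2$, $q=1/S$, $M=2mn$ and $\epsilon=q/(4mn)$. Let $t=(2n+2)/(4mn-1)$, so that
$$qt=\epsilon(2n+2+t).$$
All scenarios have probability $q$. The list $d$ consists, in this order, of

- the pair $f_C-1,\ 1-f_C$ for each clause $C$,
- the constant $M$,
- the pair $Mf_v,\ -Mf_v$ for each variable $v$,
- the constant $-M(1+t)$.

All numerators and denominators are polynomially bounded.

Let $\lambda$ be a satisfying assignment. Change each of the last $2n+2$ probabilities by $\epsilon\operatorname{sign}d_s(\lambda)$. These changes sum to zero. Along the clause pairs, the cumulated sums of $\bar p_sd_s$ are nonnegative and return to zero. The next scenario contributes $(q+\epsilon)M$. Each variable pair lowers the sum temporarily by at most $(q-\epsilon)M$ and raises it in total by $2\epsilon M$. The final sum is $M(\epsilon(2n+2+t)-qt)=0$. By Lemma 1, $\tau$ is ε-SSD inefficient.

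Conversely, let $d(\lambda)$ satisfy (2). The clause pairs contribute at most $2mn$ to $\|d\|_1$. Condition (2), applied up to the first scenario of the pair of $C$, gives
$$f_C\ge1-2mn\epsilon/q=1/2 .$$
Applied to $[S]$, it gives
$$qtM\le\epsilon\Bigl(2mn+M\bigl(2+t+2\textstyle\sum_v|f_v|\bigr)\Bigr),$$
that is, $n-\sum_v|f_v|\le1/2$. For an unsatisfiable formula, (11) would yield a clause with $f_C\le1/4$. Hence $\Phi$ is satisfiable. □

### 3.2 Approximate tests

To obtain a large gap, we first produce a family of thin planks which cover $\Sigma$ when $\Phi$ is unsatisfiable, while satisfying assignments stay far from all of them.

**Lemma 5** *Let $Q\ge1$ be an integer and $H=2n^2Q$. One can construct, in time polynomial in $n$ and $Q$, affine functions $h_1,\dots,h_G$ with integer coefficients such that $Q\le G\le18n^4Q$, $|h_g|\le H$ on $\Sigma$, and*

(i) *at a satisfying assignment, $|h_g|\ge Q$ for all $g$,*

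(ii) *if $\Phi$ is unsatisfiable, each $\lambda\in\Sigma$ has $|h_g(\lambda)|\le1/2$ for some $g$.*

*Proof* Take all functions $nQf-j$, where $f$ is one of the $n+m$ functions $f_v,f_C$ and $j$ is an integer with $|j|\le(n-1)Q$. The bounds on $G$ and $|h_g|$ are immediate, and so is (i).

Let $\Phi$ be unsatisfiable and $\lambda\in\Sigma$. If $|f_v(\lambda)|>1-1/n$ for all $v$, then (11) gives a clause with $f_C(\lambda)\le1/2\le1-1/n$. So in any case one of the functions $f$ has $|nQf(\lambda)|\le(n-1)Q$. Choosing $j$ as an integer nearest to $nQf(\lambda)$ proves (ii). □

Each plank will now be represented by a block of scenarios. The blocks have rapidly increasing returns, so that a gain in the earlier blocks cannot offset a loss in a later one.

**Lemma 6** *Let $K,\kappa,L$ be positive integers with $\kappa L=6n^2K$. Take $Q=3K$, and $G$ and $H=\kappa L$ from Lemma 5. One can construct, in time polynomial in $n$ and $K$, data with*
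$$N=2n+1,\qquad S=G(2L+2),\qquad p_{\max}/p_{\min}=\kappa,\qquad b=O(G\log H),\qquad K\epsilon<p_{\min},$$
*such that $\tau$ is ε-SSD inefficient if $\Phi$ is satisfiable, and $K\epsilon$-SSD efficient otherwise.*

*Proof* Put
$$q=\frac1{G(2L+2\kappa)},\qquad\epsilon=\frac q{2LQ},\qquad M=5H+1 .$$
For $g=1,\dots,G$, block $g$ consists of $2L+2$ scenarios with
$$d=M^g\Bigl(\frac H\kappa,\ \underbrace{h_g,-h_g,\dots,h_g,-h_g}_{L\text{ pairs}},\ -\frac{H+1}\kappa\Bigr).\tag{12}$$
The first and the last scenario of a block have probability $\kappa q$, and the others have probability $q$. These probabilities sum to one, and $K\epsilon=q/(6L)<p_{\min}$. The data have the common denominator $2LQ\kappa/q$, which gives the bound on $b$. For every $\lambda$, block $g$ contributes exactly $-qM^g$ to $\sum_sp_sd_s$.

Let $\lambda$ be a satisfying assignment. In each pair, move probability $\epsilon$ from the negative entry to the positive one. Consider the cumulated sums of $\bar p_sd_s$ within block $g$, divided by $M^g$. They start at $qH$. Each pair lowers them temporarily by at most $qH$ and raises them in total by $2\epsilon|h_g|$. At the end of the block they reach
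$$2\epsilon L|h_g|-q\ge2\epsilon LQ-q=0 .$$
Thus (1) holds, and $\tau$ is ε-SSD inefficient.

Now let $\Phi$ be unsatisfiable and $\lambda\in\Sigma$. Choose $g$ with $|h_g(\lambda)|\le1/2$, and let $A$ be the union of the first $g$ blocks. The contribution of block $i$ to $\|d\|_1$ is at most $(3L+2L|h_i|)M^i$. This is at most $4LM^g$ for $i=g$ and at most $5LHM^i$ for $i<g$. Since $\sum_{i<g}M^i\le M^g/(5H)$, we obtain
$$\sum_{s\in A}\bigl(p_sd_s+K\epsilon|d_s|\bigr)\le-qM^g+5K\epsilon LM^g=-\frac q6M^g<0 .$$
So (2), with $K\epsilon$ in place of $\epsilon$, has no nonzero solution in $\mathcal D$. Hence $\tau$ is $K\epsilon$-SSD efficient. □

**Theorem 3** *Let $c\ge0$ and $0<\delta\le1/2$ be constants. Unless P = NP,*

(i) *for no rational $\theta\in[0,1]$ is there a polynomial-time $N^cS^{(1+\theta)/2-\delta}$-test for the data with $\kappa\le S^\theta$,*

(ii) *there is no polynomial-time $N^cb^{1-\delta}$-test for equiprobable scenarios.*

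*Proof* On the data of Lemma 6, any test with factor at most $K$ decides the satisfiability of $\Phi$. It therefore suffices to choose the parameters.

Put $\alpha=2\theta/(1+\theta)$. Fix an integer $j>(c+6)/\delta$ such that $\alpha j$ is an integer, and set
$$K=n^j,\qquad\kappa=K^\alpha,\qquad L=6n^2K^{1-\alpha}.$$
The reduction is polynomial in $n$, and
$$K^{2-\alpha}\le S=O(n^6K^{2-\alpha}).$$
Since $2-\alpha=2/(1+\theta)$, we have $\kappa\le S^\theta$, $S\ge K$ and $S^{(1+\theta)/2}=O(n^6K)$. Consequently
$$N^cS^{(1+\theta)/2-\delta}=O(n^{c+6}K^{1-\delta}),$$
which is at most $K$ for large $n$. This proves (i).

For $\theta=0$ the scenarios are equiprobable and $b=O(n^4K\log n)$. Hence $N^cb^{1-\delta}=O(n^{c+5}K^{1-\delta})\le K$ for large $n$, which proves (ii). □

Corollary 1 and Theorem 3 together determine the exponent of $S$.

**Corollary 2** *Assume P ≠ NP. For a class of data, consider the infimum of all $\gamma\ge0$ such that a polynomial-time $N^cS^\gamma$-test exists for some constant $c$. This infimum equals $1/2$ for equiprobable scenarios, $(1+\theta)/2$ for the class $\kappa\le S^\theta$ with rational $\theta\in[0,1]$, and $1$ for arbitrary probabilities.*

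#### 3.2.1 Comment

In Theorem 2 and Lemma 6, $\tau$ is the unique portfolio with maximal expected return under $p$. Its nominal efficiency is thus evident, and the whole difficulty lies in the robustness requirement.

The returns in (12) range over many orders of magnitude. For equiprobable scenarios, Corollary 1(iii) shows that high precision of the data is unavoidable in such a construction. When $b=O(\log S)$, the factor $O(N^2\log 2S)$ is achievable.

### 3.3 Perturbations exceeding the smallest probability

Finally, we show that the restriction in Definition 1 cannot be dropped. If some scenarios are so unlikely that a perturbation can remove them, no useful guarantee remains.

**Theorem 4** *For every constant $c$, it is NP-hard to distinguish ε-SSD inefficient portfolios from $K\epsilon$-SSD efficient ones with $K=2^{\lceil(NS)^c\rceil}$, even if $\epsilon=2p_{\min}$.*

*Proof* We use $N=2n+1$ and $S=4m$, so $K$ has polynomially many digits. Put
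$$\omega=\frac1{12mK},\qquad\epsilon=2\omega,\qquad M=8m^2nK+1 .$$
The $g$-th clause $C$ is represented by a block of four scenarios. The first three have probability $\omega$ and carry the functions $M^gf_\ell$, $\ell\in C$. The fourth has probability $1/m-3\omega\ge3/(4m)$ and carries the constant $-3\omega M^g$.

Given a satisfying assignment, concentrate the probability $3\omega$ of the first three scenarios of each block on one true literal. No probability changes by more than $\epsilon$. The retained scenario contributes $3\omega M^g$ to the cumulated sum, and the fourth scenario subtracts at most this amount. Lemma 1, applied to the scenarios of positive probability, shows that $\tau$ is ε-SSD inefficient.

Let $\Phi$ be unsatisfiable and $\max_s|\bar p_s-p_s|\le K\epsilon=1/(6m)$. The fourth scenario of each block keeps probability at least $1/(2m)$. For $\lambda\in\Sigma$, take the block $g$ of a clause satisfying (11). Its first three entries are nonpositive, and all entries of the earlier blocks are at most $nM^{g-1}$. At the end of block $g$, the cumulated sum of $\bar p_sd_s$ is therefore at most
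$$nM^{g-1}-\frac{3\omega}{2m}M^g<0 .$$
Thus (1) fails for every nonzero $d\in\mathcal D$, and $\tau$ is $K\epsilon$-SSD efficient. □

## 4 Conclusions

The ε-SSD efficiency test is intractable in its exact form. For perturbations below the smallest probability, it can be approximated by a polynomial number of linear programs. Unless P = NP, and up to polynomial factors in the number of assets, the optimal exponent of $S$ in the approximation factor is $1/2$ for equiprobable scenarios and $1$ in general. The ratio $p_{\max}/p_{\min}$ governs the transition between the two. The constants in (8) have not been optimized, and the best dependence on the number of assets remains open.
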